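\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\PGW}{\mathsf{GW}^{\eps}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of Minimax Optimality for\\ Partial Gromov-Wasserstein Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance compares two distributions through their pairwise distances, and a few outliers can change it arbitrarily. Gong, Nietert, and Goldfeld proved that when an $\eps$-fraction of each distribution is corrupted, the partial GW distance is a minimax optimal estimator of the clean one. Its risk is of order $\sigma^2\eps^{1/2-2/k}$ when the clean $k$th moments are at most $\sigma^k$, for $k\geq 4$. We give a short, elementary proof of this theorem. The upper bound comes from one operation, used twice: trim a plan until it fits under the desired marginals, refill it with a product measure, and bound the added cost by H\"older's inequality. The proof needs no triangle inequality for GW or partial GW, no gluing, no reduction to resilience, and no optimal couplings. It also gives explicit constants and the optimal rate for the squared distance.
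\end{abstract}

\section{Introduction}
\label{sec:intro}

Datasets that lie in different spaces can be aligned by matching their points so as to preserve distances as well as possible. The Gromov-Wasserstein (GW) distance \cite{memoli} is the cost of the best such matching. For probability measures $\mu,\nu$ on Euclidean spaces $\cX,\cY$, its quadratic version is given by
\begin{equation}
\label{eq:GW}
\GW(\mu,\nu)^2 := \inf_{\pi\in\Pi(\mu,\nu)} D(\pi),\qquad
D(\pi) := \int \bigl(\|x-x'\|^2-\|y-y'\|^2\bigr)^2 \dd(\pi\otimes\pi),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and the integral runs over pairs $(x,y),(x',y')\in\cX\times\cY$.

A coupling must match all of the mass, so a small group of remote outliers can dominate \eqref{eq:GW}. The \emph{partial GW distance} leaves mass $\eps$ unmatched on each side:
\[
\PGW(\mu,\nu)^2 := \inf_{\pi\in\Pi^\eps(\mu,\nu)} D(\pi).
\]
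Here $\Pi^\eps(\mu,\nu)$ consists of the nonnegative measures on $\cX\times\cY$ of mass $1-\eps$ whose marginals are at most $\mu$ and $\nu$. The main theorem of Gong, Nietert, and Goldfeld \cite[Theorem~2.2]{GNG} states that, under moment bounds, $\PGW$ is minimax optimal for estimating $\GW$ from distributions corrupted by $\eps$ in total variation (TV). This note gives a simpler proof.

\subsection{Contributions}

The upper bound in \cite{GNG} is proved in three stages. The first is an approximate triangle inequality for partial GW (their Proposition~2.1), obtained by decomposing and gluing optimal partial couplings and invoking the triangle inequality for GW. The second reduces the estimation error to the \emph{resilience} of the clean measures, with separate arguments for overestimation and underestimation (their Lemma~3.2). The third bounds resilience through a further coupling construction (their Lemma~3.3). We know of no other proof in the literature.

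We replace all three stages by Proposition~\ref{prop:repair}, which repairs a plan whose marginals are slightly wrong. Deleting mass never increases $D$, and the mass that we add is always clean, so the moment bound controls its cost. Repairing a partial coupling of the corrupted measures bounds the underestimation, and repairing a coupling of the clean measures bounds the overestimation. The only tools are the Radon--Nikodym theorem and the inequalities of H\"older and Minkowski.

The argument proves the theorem on its whole parameter range, with explicit constants. It works directly with squared distances, where it gives a stronger estimate. A finite-sample bound follows in a few lines.

\subsection{Related Work}

Partial GW was introduced by Chapel et al.\ \cite{chapel}. Chhoa et al.\ \cite{chhoa} studied its metric properties and proved an approximate triangle inequality for a symmetrized variant. The approach of \cite{GNG} adapts that of Nietert et al.\ \cite{NCG} for robust optimal transport (OT), which builds on the notion of resilience \cite{SCV}. We keep two ingredients of \cite{GNG}. One is the standard use of H\"older's inequality to bound the contribution of a small amount of mass. The other is the two-point lower bound, which is already elementary and in which we change only a weight.

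Our repair is a version, for general measures, of the rounding procedure of Altschuler, Weed, and Rigollet \cite[Algorithm~2 and Lemma~7]{AWR}. That procedure scales down the rows and columns of a matrix and then adds a rank-one correction. They too apply it in both directions, in their analysis of Sinkhorn's algorithm for discrete OT with bounded costs. A rounding procedure for discrete partial OT appears in \cite{nguyen}, and coupling leftover mass independently is classical; see \cite[Theorem~6.15]{villani}. Our contribution is the observation that rounding onto suitable clean marginals gives the entire upper bound of \cite{GNG}, even though the objective is quadratic and the corrupted measures need not have any moments. For compact spaces, the stability of the full GW cost in its marginals has also been studied through duality, with a view to sampling error \cite{zhang,LOW}. Our proofs do not rely on any of these results.

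\medskip
\noindent\textbf{Notation.}
All measures are finite, nonnegative, and Borel, and $\alpha\leq\beta$ means that $\alpha(A)\leq\beta(A)$ for every Borel set $A$. We write $|\alpha|$ for the total mass of $\alpha$, and $\alpha\wedge\beta$ for the largest measure below both $\alpha$ and $\beta$. A \emph{plan} is a measure $\gamma$ on $\cX\times\cY$; its marginals are $\gamma_1,\gamma_2$, and its cost $D(\gamma)\in[0,\infty]$ is defined by \eqref{eq:GW}. If $|\alpha|=|\beta|$, then $\Pi(\alpha,\beta)$ is the set of plans with marginals $\alpha,\beta$. For probability measures, $\|\mu-\tilde\mu\|_\tv=\sup_A|\mu(A)-\tilde\mu(A)|=1-|\mu\wedge\tilde\mu|$. The family $\cG_k(\sigma)$ consists of the probability measures with $\int\|x\|^k\dd\mu\leq\sigma^k$, on a Euclidean space of positive dimension that is clear from context. The symbol $\asymp$ denotes equality up to universal constants.

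\section{Robust Estimation of GW Alignment}
\label{sec:results}

We state the repair estimate first and the risk bounds after it. The proofs are in Section~\ref{sec:proofs}.

\subsection{Repairing a Plan}

Suppose that a plan has nearly full mass and that its marginals exceed two clean targets by only a little. Then it can be turned into an exact coupling of those targets at small cost. Nothing is assumed about the location of the excess.

\begin{proposition}[Repair]
\label{prop:repair}
Let $\eps\in(0,1]$, $\sigma\geq0$, $k\geq4$, and $\mu,\nu\in\cG_k(\sigma)$. Let $\alpha\leq\mu$ and $\beta\leq\nu$ have equal mass. Suppose that a plan $\gamma$ satisfies
\[
|\gamma|\geq1-\eps,\qquad \gamma_1\leq\alpha+\alpha',\qquad \gamma_2\leq\beta+\beta'
\]
for some measures $\alpha',\beta'$ of mass $\eps$. Then there is $\pi\in\Pi(\alpha,\beta)$ with
\[
D(\pi)\leq D(\gamma)+r,\qquad\text{where } r:=192\,\sigma^4\eps^{1-\frac4k}.
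\]
\end{proposition}

\subsection{Estimation Setting and Main Result}

We use the population-limit model of \cite{GNG}, with $\cX=\cY=\R^d$. The clean measures belong to a family $\cG$, and an estimator $\sfT$ sees only corrupted probability measures $\tilde\mu,\tilde\nu$. Its risk is
\[
R_\infty(\sfT,\cG,\eps):=\sup_{\mu,\nu\in\cG}\ \sup_{\substack{\|\tilde\mu-\mu\|_\tv\leq\eps\\ \|\tilde\nu-\nu\|_\tv\leq\eps}}\bigl|\sfT(\tilde\mu,\tilde\nu)-\GW(\mu,\nu)\bigr|,
\]
and the minimax risk is $R_\infty(\cG,\eps):=\inf_\sfT R_\infty(\sfT,\cG,\eps)$.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,1]$, $\sigma\geq0$, and $k\geq4$. In every dimension $d\geq1$,
\[
\tfrac13\,\sigma^2\eps^{\frac12-\frac2k}\ \leq\ R_\infty(\cG_k(\sigma),\eps)\ \leq\ R_\infty(\PGW,\cG_k(\sigma),\eps)\ \leq\ 14\,\sigma^2\eps^{\frac12-\frac2k}.
\]
Moreover, whenever $\mu,\nu\in\cG_k(\sigma)$ and $\|\tilde\mu-\mu\|_\tv,\|\tilde\nu-\nu\|_\tv\leq\eps$,
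\begin{equation}
\label{eq:squared}
\bigl|\PGW(\tilde\mu,\tilde\nu)^2-\GW(\mu,\nu)^2\bigr|\leq192\,\sigma^4\eps^{1-\frac4k}.
\end{equation}
\end{theorem}

At $\eps=0$ both risks vanish, because $\GW^0=\GW$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~2.2]{GNG}, which asserts that
\[
R_\infty(\PGW,\cG_k(\sigma),\eps)\asymp R_\infty(\cG_k(\sigma),\eps)\asymp\sigma^2\eps^{\frac12-\frac2k}\qquad\text{for }\eps\in[0,0.33].
\]
(When $\eps=0$ and $k=4$, the rate must be read as $0$.)

\begin{remark}[Squared cost]
Multiplying the risk bound by $\PGW+\GW$, which can be of order $\sigma^2$, bounds the left side of \eqref{eq:squared} only by a multiple of $\sigma^4\eps^{1/2-2/k}$. The exponent in \eqref{eq:squared} is twice as large. It is optimal: the two-point example \eqref{eq:twopoint} below forces an error of at least $\frac14\sigma^4\eps^{1-4/k}$ on every estimator of $\GW^2$.
\end{remark}

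\begin{remark}[Range of $\eps$]
The proof never renormalizes a trimmed plan, so no factor $(1-3\eps)^{-1}$ arises. This is consistent with the breakdown of $\PGW$ at $\eps=1/3$ \cite[Remark~2.5]{GNG}. From that point on, the rate is of order $\sigma^2$, which the constant estimator $0$ also attains.
\end{remark}

\subsection{The Finite-Sample and Asymmetric Cases}

Now let $\mu\in\cG_1$ and $\nu\in\cG_2$, where the two families may live in different dimensions. Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of $n$ i.i.d.\ samples from each. An adversary changes at most $\eps n$ points of each sample, producing $\tilde\mu_n,\tilde\nu_n$. Write $R_n(\sfT,\cG_1,\cG_2,\eps)$ for the supremum of $\E|\sfT(\tilde\mu_n,\tilde\nu_n)-\GW(\mu,\nu)|$ over $\mu$, $\nu$, and adversaries, and $R_n(\cG_1,\cG_2,\eps)$ for its infimum over $\sfT$. The plug-in error on clean data is
\[
\tau_n(\cG_1,\cG_2):=\sup_{\mu\in\cG_1,\,\nu\in\cG_2}\E\bigl|\GW(\hat\mu_n,\hat\nu_n)-\GW(\mu,\nu)\bigr|.
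\]

\begin{corollary}
\label{cor:finite}
Let $\eps\in(0,1]$ and $n\geq1$. For $i=1,2$, let $\cG_i\subseteq\cG_{k_i}(\sigma_i)$ with $k_i\geq4$, and put $e_i:=\sigma_i^2\eps^{1/2-2/k_i}$. Then
\[
R_n(\PGW,\cG_1,\cG_2,\eps)\leq10\,(e_1+e_2)+\tau_n(\cG_1,\cG_2).
\]
If $\cG_i=\cG_{k_i}(\sigma_i)$ for $i=1,2$, then also $R_n(\cG_1,\cG_2,\eps)\geq\max\{e_1/5,\ e_2/5,\ R_n(\cG_1,\cG_2,0)\}$.
\end{corollary}

The sampling term in \cite[Theorems~2.7 and~2.9]{GNG} is the one-sample error $\sup_{\mu\in\cG_1\cup\cG_2}\E\,\GW(\hat\mu_n,\mu)$, which is governed by the larger dimension, and the authors raise the possibility of refining it. Corollary~\ref{cor:finite} has the two-sample error in its place. For bounded supports, the rate of that error is governed by the smaller dimension \cite{zhang}. We do not address the remaining gap between $\tau_n(\cG_1,\cG_2)$ and $R_n(\cG_1,\cG_2,0)$, which concerns clean data only.

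\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
\emph{Trim.} Take densities $f=\frac{\mathrm{d}\alpha}{\mathrm{d}(\alpha+\alpha')}$ and $g=\frac{\mathrm{d}\beta}{\mathrm{d}(\beta+\beta')}$ with values in $[0,1]$, and define $\kappa\leq\gamma$ by $\mathrm{d}\kappa=f(x)g(y)\dd\gamma$. Then $\kappa_1\leq f\gamma_1\leq\alpha$ and $\kappa_2\leq g\gamma_2\leq\beta$. Since $1-fg\leq(1-f)+(1-g)$,
\[
|\gamma|-|\kappa|\leq\int(1-f)\dd(\alpha+\alpha')+\int(1-g)\dd(\beta+\beta')=2\eps,
\]
so $|\kappa|\geq1-3\eps$.

\emph{Refill.} The measures $\alpha-\kappa_1$ and $\beta-\kappa_2$ have the same mass $t=|\alpha|-|\kappa|\leq3\eps$. Hence
\[
\pi:=\kappa+t^{-1}(\alpha-\kappa_1)\otimes(\beta-\kappa_2)
\]
belongs to $\Pi(\alpha,\beta)$. If $t=0$, we take $\pi:=\kappa$.

\emph{Bound the added cost.} The measure $\lambda:=\pi\otimes\pi-\kappa\otimes\kappa$ is nonnegative and has mass $|\pi|^2-|\kappa|^2\leq2t\leq6\eps$. Its $(x,x')$-marginal is at most $\alpha\otimes\alpha\leq\mu\otimes\mu$. By the inequalities of H\"older and Minkowski,
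\begin{equation}
\label{eq:holder}
\begin{aligned}
\int\|x-x'\|^4\dd\lambda
&\leq\Bigl(\int\|x-x'\|^k\dd(\mu\otimes\mu)\Bigr)^{\frac4k}(6\eps)^{1-\frac4k}\\
&\leq(2\sigma)^4(6\eps)^{1-\frac4k}\leq96\,\sigma^4\eps^{1-\frac4k}.
\end{aligned}
\end{equation}
The same bound holds for $\|y-y'\|^4$. As $(a-b)^2\leq a^2+b^2$ for $a,b\geq0$, and $\kappa\leq\gamma$,
\[
D(\pi)\leq D(\kappa)+\int\bigl(\|x-x'\|^4+\|y-y'\|^4\bigr)\dd\lambda\leq D(\gamma)+r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The measures $\mu\wedge\tilde\mu$ and $\nu\wedge\tilde\nu$ have mass at least $1-\eps$. Scale them down to measures $\mu_0$ and $\nu_0$ of mass exactly $1-\eps$.
\begin{itemize}
\item If $\gamma\in\Pi^\eps(\tilde\mu,\tilde\nu)$, then $\gamma_1\leq\mu+(\tilde\mu-\mu_0)$ and $\gamma_2\leq\nu+(\tilde\nu-\nu_0)$. Proposition~\ref{prop:repair} with $(\alpha,\beta)=(\mu,\nu)$ gives $\GW(\mu,\nu)^2\leq D(\gamma)+r$.
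\item If $\gamma\in\Pi(\mu,\nu)$, then $\gamma_1=\mu_0+(\mu-\mu_0)$ and $\gamma_2=\nu_0+(\nu-\nu_0)$. Proposition~\ref{prop:repair} with $(\alpha,\beta)=(\mu_0,\nu_0)$ gives $\PGW(\tilde\mu,\tilde\nu)^2\leq D(\gamma)+r$, because $\Pi(\mu_0,\nu_0)\subseteq\Pi^\eps(\tilde\mu,\tilde\nu)$.
\end{itemize}
The clean fourth moments are finite, so $\GW(\mu,\nu)<\infty$. Taking the infimum over $\gamma$ in each case proves \eqref{eq:squared}. The risk bound follows from $|a-b|^2\leq|a^2-b^2|$ for $a,b\geq0$ and $192<14^2$. The middle inequality of the theorem holds by definition.

\emph{Lower bound} (following \cite{GNG}). Fix $z$ with $\|z\|=\sigma\eps^{-1/k}$, and let $\mu_*=(1-\frac\eps2)\delta_0+\frac\eps2\delta_z$. Then $\mu_*,\delta_0\in\cG_k(\sigma)$ and $\|\mu_*-\delta_0\|_\tv\leq\eps$. The only coupling of $\mu_*$ and $\delta_0$ is their product, so
\begin{equation}
\label{eq:twopoint}
w^2:=\GW(\mu_*,\delta_0)^2=\eps\bigl(1-\tfrac\eps2\bigr)\|z\|^4\geq\tfrac12\,\sigma^4\eps^{1-\frac4k}.
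\end{equation}
The observation $(\delta_0,\delta_0)$ can arise from either of the clean pairs $(\delta_0,\delta_0)$ and $(\mu_*,\delta_0)$, whose distances are $0$ and $w$. On one of them, any estimator errs by at least $w/2\geq\frac13\sigma^2\eps^{1/2-2/k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The proof of \eqref{eq:squared} makes no use of the dimensions. It uses the moment assumption only for finiteness and in \eqref{eq:holder}, which is applied to each space separately. So for $\mu\in\cG_{k_1}(\sigma_1)$ and $\nu\in\cG_{k_2}(\sigma_2)$, the bound \eqref{eq:squared} holds with right side $96(e_1^2+e_2^2)$.

Apply this to each realization of the samples, with $\hat\mu_n,\hat\nu_n$ as the clean measures. Their moment parameters are $\hat\sigma_1=(\int\|x\|^{k_1}\dd\hat\mu_n)^{1/k_1}$ and $\hat\sigma_2=(\int\|y\|^{k_2}\dd\hat\nu_n)^{1/k_2}$. Taking square roots as before,
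\[
\bigl|\PGW(\tilde\mu_n,\tilde\nu_n)-\GW(\hat\mu_n,\hat\nu_n)\bigr|\leq10\sum_{i=1}^2\hat\sigma_i^2\eps^{\frac12-\frac2{k_i}}.
\]
Jensen's inequality gives $\E\hat\sigma_i^2\leq(\E\hat\sigma_i^{k_i})^{2/k_i}\leq\sigma_i^2$. Taking expectations and adding the plug-in error proves the upper bound.

For the lower bound, take $\mu_*$ and $w$ as in \eqref{eq:twopoint}, with parameters $k_1,\sigma_1$. By Markov's inequality, with probability at least $1/2$ no more than $\eps n$ of the samples from $\mu_*$ are nonzero. On that event the adversary moves them all to the origin. Let $u=\sfT(\delta_0,\delta_0)$. The clean pairs $(\delta_0,\delta_0)$ and $(\mu_*,\delta_0)$ show that the risk of $\sfT$ is at least
\[
\max\bigl\{|u|,\tfrac12|u-w|\bigr\}\geq w/3\geq e_1/5.
\]
Exchanging the two spaces gives $e_2/5$, and an adversary who changes nothing gives $R_n(\cG_1,\cG_2,0)$.
\end{proof}

\section{Concluding Remarks}
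\label{sec:summary}

The minimax optimality of partial GW follows from two properties of the cost $D$: deleting mass does not increase it, and adding a little clean mass increases it only slightly. The metric structure of GW plays no part.

Because the proof is constructive, it also says something about the alignment itself. Suppose that $\gamma\in\Pi^\eps(\tilde\mu,\tilde\nu)$ satisfies $D(\gamma)\leq\PGW(\tilde\mu,\tilde\nu)^2+\eta$. Its repair $\pi\in\Pi(\mu,\nu)$ satisfies $D(\pi)\leq\GW(\mu,\nu)^2+\eta+2r$, and both plans lie above the trimmed plan $\kappa$, whose mass is at least $1-3\eps$. A nearly optimal partial alignment of the corrupted measures thus shares mass at least $1-3\eps$ with a nearly optimal alignment of the clean ones.

\end{document}
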